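\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ws}{\omega_\star}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{The Exact Discernibility Margin of Federated Bandits with Byzantine Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a federated multi-armed bandit, a server looks for a good arm of a global model through clients whose local models are random perturbations of it. When a fraction $\lambda<1/2$ of the clients is Byzantine, Saday, Demirel, Y{\i}ld{\i}r{\i}m and Tekin identify a $\beta$-optimal arm provided that $\beta$ exceeds a discernibility margin, and they ask whether this margin can be reduced. We find the smallest possible margin $\ws$ in closed form for every $\lambda$. It is at least $4.7$ times smaller than theirs, and the ratio diverges as $\lambda$ tends to $0$ or $1/2$. We give an algorithm that works for all $\beta>\ws$ and prove that none works for $\beta\le\ws$. A variant that audits clients to a random depth pulls an arm with gap $\Delta_k>\beta$ about $(\Delta_k-\ws)^{-2}\log(K/\delta)$ times, where $K$ is the number of arms and $\delta$ the error probability. Lower bounds show that the dependence of the pulls on $\Delta_k-\ws$ and $\delta$ is optimal up to an iterated logarithm, and that the dependence of the cohort size on $\beta-\ws$ and $\delta$ is optimal.
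\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}A federated system with diverse and partly dishonest participants cannot resolve arbitrarily small differences between its options. This work gives designers a formula for the finest resolution that can be guaranteed, and bounds on the participants and observations needed to reach it.

\section{Introduction}

\IEEEPARstart{B}{est} arm identification is the task of finding, from noisy rewards, an arm whose mean is within $\beta$ of the largest one. An algorithm that does so with probability at least $1-\delta$ is called $(\beta,\delta)$-PAC \cite{evendar}. In a federated multi-armed bandit (FMAB) \cite{shi}, the rewards are collected by clients whose local means differ from the global means by a $\sigma_c$-subgaussian model noise. Averaging over many honest clients removes this noise.

Averaging fails when some clients are Byzantine, and an honest client with an unusual local model may look exactly like an attacker. Saday et al.\ \cite{saday} addressed this with a median-of-means algorithm, Fed-MoM-UCB. Their sample complexity and regret theorems require $\beta$ to exceed a \emph{discernibility margin} $\omega$, which is at least of order $\sigma_c\sqrt{\lambda/(1-2\lambda)}$. They give no lower bound, and leave the reduction of $\omega$ open.

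We show that the exact margin in their model is
\begin{equation}\label{eq:margin}
\ws=2\sigma_c\lambda\sqrt{\frac{2\log\big((1-2\lambda)/\lambda\big)}{(1-\lambda)(1-3\lambda)}},
\end{equation}
read as $2\sigma_c$ at $\lambda=1/3$. Our contributions are the following.
\begin{itemize}
\item Using the protocol of \cite{saday}, we identify a $\beta$-optimal arm for every $\beta>\ws$ (Theorem~\ref{thm:trim}). Where the earlier theorem applies, our bounds on clients and pulls are no larger, up to an absolute constant and an iterated logarithm (Corollary~\ref{cor:compare}).
\item The bound of Theorem~\ref{thm:trim} can grow as $(\beta-\ws)^{-3}$. We lower this to $(\beta-\ws)^{-2}$ with a randomized audit (Theorem~\ref{thm:audit}).
\item We prove impossibility for $\beta\le\ws$, and lower bounds on clients, pulls and regret above the margin (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

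\begin{table*}[t]
\centering
\caption{Margins for identifying the largest subgaussian mean under corruption, in units of the subgaussian parameter}
\label{tab:related}
\begin{tabular}{lcccc}
\toprule
Study & Federated & Margin as $\lambda\to0$ & Margin as $\lambda\to1/2$ & Exact for every $\lambda$\\
\midrule
Mukherjee et al.\ \cite{mukherjee} & No & $O(\lambda\sqrt{\log(1/\lambda)})$ & --- & No\\
Fed-MoM-UCB \cite{saday} & Yes & $\Omega(\sqrt\lambda)$ & $\Omega(1/\sqrt{1-2\lambda})$ & No\\
This work & Yes & $\sim2\lambda\sqrt{2\log(1/\lambda)}$ & $\sim2\sqrt{2\log(1/(1-2\lambda))}$ & Yes\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Robust Estimation and Federated Learning}

Clipped scores go back to Huber \cite{huber}. For subgaussian data and small $\lambda$, the trimmed mean is known to have bias of the optimal order $\lambda\sqrt{\log(1/\lambda)}$ \cite{lugosi,oliveira}, so this order is not new. Rates near $\lambda=1/2$ for Gaussian data are given in \cite{peng}, and corruption of whole batches is studied in \cite{qiao,chen}. These results hold up to constant factors. They therefore neither locate the margin nor describe the cost of approaching it.

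Our constant comes from the Kearns--Saul inequality \cite{kearns,berend}. Zhang \cite{zhang} showed, in work on convex order, that two-point laws maximize $\E(\xi-u)_+$ over subgaussian $\xi$, and bounded them at the Kearns--Saul frequency. Lemma~\ref{lem:g} is a dual form of that computation. We need the dual form because its slack pays for the variance of the audit.

The audit builds on multilevel Monte Carlo with a random level \cite{giles,rhee}. Dorfman et al.\ \cite{dorfman} applied this technique to robustly aggregated gradients in order to reduce Byzantine bias. We apply it to individual clients, and add a penalty that keeps an attacker's influence at its exact limit.

\subsection{Federated and Contaminated Bandits}

The FMAB model is due to Shi and Shen \cite{shi}. Byzantine clients with distinct arm sets are treated in \cite{mitra}. The closest work is \cite{saday}, which also runs a trimmed-mean baseline without analyzing it. For a single learner with contaminated rewards, Altschuler et al.\ \cite{altschuler} identify the best median. Mukherjee et al.\ \cite{mukherjee} identify the best mean using trimmed means, with bounds in terms of gaps reduced by a bias specified up to a constant. Table~\ref{tab:related} compares the margins.

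\section{Problem Formulation}

\subsection{Federated MAB Setup}

We call $\xi$ $\rho$-subgaussian if $\E e^{s\xi}\le e^{s^2\rho^2/2}$ for all real $s$. There are $K\ge2$ arms with global means $\mu_k$, a unique best arm $k^*$, and gaps $\Delta_k=\mu_{k^*}-\mu_k$. The server recruits a fixed number $M$ of clients at the start. A pull of arm $k$ by an honest client $m$ returns
\[
\mu_k+\xi_{m,k}+\zeta .
\]
The model noise $\xi_{m,k}$ is $\sigma_c$-subgaussian and is drawn once, independently across clients. As in \cite{saday}, nothing is assumed about its dependence across arms. The sampling noise $\zeta$ is $\sigma$-subgaussian and is drawn independently at each pull. The server knows $\sigma,\sigma_c>0$.

\subsection{Byzantine Clients}

\begin{assumption}
At most $f=\lfloor\lambda M\rfloor$ clients are Byzantine, where $\lambda\in(0,1/2)$ is known. Their identities are fixed before the noise is drawn.
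\end{assumption}

The second condition is implicit in the proofs of \cite{saday}. Byzantine updates may depend arbitrarily on the global model, all local models and the entire past. Throughout, $\mathcal H$ is a fixed set of $n=M-f$ honest clients, and
\[
\theta=\frac{\lambda}{1-\lambda}\ge\frac fn .
\]

\subsection{Regret}

Let $N_k$ be the total number of pulls of arm $k$ requested before termination, and $N_{\rm com}$ the number of server--client exchanges. With a cost $C$ per exchange, the robust federated regret of \cite{saday} at termination is
\[
R^\beta=\sum_k(\Delta_k-\beta)_+N_k+CN_{\rm com}.
\]
Playing a $\beta$-optimal arm afterwards adds no regret.

For $\beta>\ws$, put $\epsilon=\beta-\ws$. The \emph{effective gaps} are
\[
d_k=\max\{\Delta_k,\beta\}-\ws\quad(k\ne k^*),\qquad d_{k^*}=\min_{k\ne k^*}d_k .
\]
We also write $\mathcal L_k=\log\big(\frac K\delta\log\frac{ed_k}{\epsilon}\big)$. Constants in $O(\cdot)$ are absolute. Constants in $O_\lambda(\cdot)$, and the positive constants $c_0,c_1,\dots$, depend only on $\lambda$.

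\section{Fed-Record Algorithm}

For $q\in(0,1)$ define
\[
A(q)=\sqrt{\frac{2\log((1-q)/q)}{1-2q}},\qquad w(q)=qA(q),
\]
with $A(1/2)=2$. Put $a=A(\theta)$, $b=w(\theta)$ and $t=(1-2\theta)a$. Then \eqref{eq:margin} says that $\ws=2\sigma_cb$. Let $\varphi(y)=(e^{ty}-1-ty)/t^2$, read as $y^2/2$ if $t=0$, and let
\[
g(x)=1-\frac{\varphi(x-a)}{\varphi(-a)},\qquad c=\frac1{g'(0)} .
\]
We have $g''<0$, $g(0)=0$, $g(a)=1$ and $g'(a)=0$. Hence $0<c<a$ and
\begin{equation}\label{eq:tangent}
g(x)\le\min\{x/c,1\}.
\end{equation}

\subsection{Client Side}

The server names an arm and a sample size. An honest client collects the samples and reports their mean.

\subsection{Server Side}

The server runs phases $p=1,\dots,\bar p$ with
\[
E_p=\frac\epsilon2\Big(\frac32\Big)^{\bar p-p},\qquad
L_p=\log\frac{8K(\bar p-p+1)^2}{\delta}.
\]
Since $L_p\le L_{p+1}+\log4\le\frac32L_{p+1}$, we have
\begin{equation}\label{eq:schedule}
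\frac{L_{p+1}}{E_{p+1}^2}\ge\frac32\,\frac{L_p}{E_p^2},
\qquad
4K\sum_pe^{-L_p}\le\frac{\pi^2}{12}\,\delta .
\end{equation}

The usual elimination rule protects $k^*$, and in doing so it doubles the margin. Algorithm~\ref{alg} may retire any arm. It remembers the best lower score ever seen, so an attacker gains nothing by changing tactics between phases. It can be run with either of two estimators.

\begin{algorithm}[t]
\caption{Fed-Record (server side)}\label{alg}
\begin{algorithmic}[1]
\STATE Recruit $M$ clients and set $\mathcal A_1=\{1,\dots,K\}$
\FOR{$p=1,\dots,\bar p$}
\STATE Compute an estimate $z_{k,p}$ for each $k\in\mathcal A_p$
\STATE $H_p\leftarrow\max\{z_{k,j}-E_j: j\le p,\ k\in\mathcal A_j\}$
\STATE Let $\hat k$ be an arm attaining the record $H_p$
\STATE $\mathcal A_{p+1}\leftarrow\{k\in\mathcal A_p: z_{k,p}+E_p>H_p+\epsilon\}$
\STATE If $\mathcal A_{p+1}\subseteq\{\hat k\}$, stop and return $\hat k$
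\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Fed-Record-Trim}
Set
\begin{gather}
M=\left\lceil\frac{1296\,\sigma_c^2\log(8K/\delta)}{(1-2\lambda)\epsilon^2}\right\rceil,\label{eq:M}\\
x_p=\frac{324\,\sigma^2L_p}{(1-2\lambda)ME_p^2}+\frac{9b^2\sigma^2}{E_p(E_p+3\ws)} .\notag
\end{gather}
Let $\bar p$ be the least number of phases for which $x_1\le1$. In phase $p$, every client brings its sample of each active arm to size $s(p)=\lceil x_p\rceil$. The server drops the $f$ largest and the $f$ smallest reports, and $z_{k,p}$ is the mean of the rest.

\subsubsection{Fed-Record-Audit}
Here the server queries one client at a time, always with fresh pulls, while the others are idle. Let $\Gamma=\sqrt{32/(1-2\lambda)}$, and let $\kappa,c_1,c_2$ be the constants of Lemma~\ref{lem:honest} below. For a sufficiently large $c_0$, set
\begin{equation}\label{eq:M2}
M=\left\lceil c_0(1+\sigma_c^2/\epsilon^2)\log(8K/\delta)\right\rceil .
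\end{equation}
Let $\bar p$ be the least number of phases with $E_1\ge\Gamma\max\{\sigma,\sigma_c\}$.

A phase is \emph{coarse} if $E_p\ge\Gamma\sigma_c$. For each active arm, the server then draws $\lceil32L_p/(1-2\lambda)^2\rceil$ clients uniformly with replacement. It requests $\lceil\Gamma^2\sigma^2/E_p^2\rceil$ pulls from each, and $z_{k,p}$ is a median of the reports.

The other phases are \emph{fine}. In a fine phase, let $J\ge1$ be the least integer for which $\eta=4^{-J}$ satisfies
\begin{equation}\label{eq:eta}
2(c_1+2)\eta\le c_2E_p/\sigma_c .
\end{equation}
Let $r_\ell=2^\ell$ for $0\le\ell<J$ and $r_J=4^J$. Define
\begin{align*}
\chi(x)&=\operatorname{sign}(x)\,\mathbb I\{|x|>a/2\},\\
\psi(x)&=\max\{-1,\min\{x/c,1\}\}.
\end{align*}
An \emph{audit} of arm $k$ draws a uniformly random client and starts at level $0$. At level $\ell$ the client reports the mean $U_\ell$ of $\lceil r_\ell\sigma^2/\sigma_c^2\rceil$ pulls. If $\ell<J$, the server then tosses a fresh coin and continues to level $\ell+1$ with probability $1/4$. Let $I$ be the last level reached.

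Put $X_\ell=(U_\ell-z_{k,p-1})/\sigma_c$. The scores are $y_\ell=\chi(X_\ell)$ for $\ell<J$ and $y_J=\psi(X_J)$. The audit outputs
\begin{gather*}
Z=v_0+\sum_{\ell=1}^I4^\ell(v_\ell-v_{\ell-1}),\quad\text{where}\\
v_\ell=(1-\kappa\eta V_\ell)\,y_\ell,\qquad V_\ell=\sum_{i=1}^\ell4^i(y_i-y_{i-1})^2 .
\end{gather*}
The factor $1-\kappa\eta V_\ell$ reduces the weight of a client that changes its answers. The server runs $n_p=\lceil30L_p/(\kappa\eta^2)\rceil$ audits in sequence. It sets $z_{k,p}=z_{k,p-1}+E_p/2$ if the sum of the outputs is positive, and $z_{k,p}=z_{k,p-1}-E_p/2$ otherwise.

\section{Theoretical Analysis}

\subsection{Preliminary Technical Results}

The Kearns--Saul inequality \cite{kearns,berend} states that $A(q)(B-q)$ is $1$-subgaussian when $B$ is Bernoulli$(q)$. Its variance is therefore at most $1$, which gives
\begin{equation}\label{eq:b}
b^2\le\frac{\theta}{1-\theta}=\frac{\lambda}{1-2\lambda}.
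\end{equation}
The identity
\[
\frac{w(q)^2}{q}=\int_0^1\frac{2\,dx}{1-x+x(1-q)/q}
\]
shows that $w$ is smooth with $w'>0$. Also $w(q)^2\sim2\log\frac1{1-q}$ as $q\to1$.

\begin{lemma}[Extremal model noise]\label{lem:g}
For every $1$-subgaussian $\xi$ and every real $y$,
\[
\E g(b+y+\xi)\ge(1-\theta)g(y)+\theta g(a+y).
\]
In particular, $\E g(b+\xi)\ge\theta$.
\end{lemma}
\begin{proof}
Let $\xi^*=a(B-\theta)$ with $B$ Bernoulli$(\theta)$. The right side equals $\E g(b+y+\xi^*)$. With $r=(1-\theta)/\theta$ we have $e^{ta}=r^2$, so
\[
\E e^{t\xi^*}=r^{-2\theta}(1-\theta+\theta r^2)=r^{1-2\theta}=e^{t^2/2}\ge\E e^{t\xi}.
\]
Both variables have mean zero. For $t\ne0$, $g$ is an affine function minus a positive multiple of $e^{tx}$, and the claim follows. For $t=0$, $g$ is a concave quadratic and $\E\xi^2\le1=\E(\xi^*)^2$.
\end{proof}

The next two lemmas are proved in the Appendix.

\begin{lemma}[Trimmed mean with exact bias]\label{lem:trim}
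Suppose that the reports $U_m$, $m\in\mathcal H$, are independent and that each $U_m-\mu$ is $\rho$-subgaussian. Let $h=M-2f$ and $L>0$. With probability at least $1-2e^{-L}$, for all values of the other $f$ reports, the trimmed mean $z$ satisfies
\[
|z-\mu|\le\rho\big(b+6\sqrt{L/h}\big).
\]
\end{lemma}

Let $\bar g(x)=\max\{-2,g(\min\{x,a\})\}$. This function is nondecreasing, takes values in $[-2,1]$, and satisfies $\bar g\ge g$.

\begin{lemma}[Honest clients]\label{lem:honest}
There are $\kappa\in(0,1/6]$ and $c_1,c_2>0$, depending only on $\lambda$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\xi$ is $1$-subgaussian and $0\le y\le\Gamma$, then $\E\bar g(b+y/2+\xi)\ge\theta+c_2y$.
\item[(ii)] For all $J\ge1$ and $x\in\mathbb R$, if $X_\ell-x$ is $r_\ell^{-1/2}$-subgaussian for $0\le\ell\le J$, then
\[
\E[y_J-2\kappa\eta V_J]\ge\bar g(x)-c_1\eta .
\]
\end{enumerate}
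\end{lemma}

An attacker can give $Z$ a large variance by changing its answer at a deep level. The following lemma shows that the loss of weight cancels this advantage.

\begin{lemma}[One audit]\label{lem:audit}
Let $\gamma=\kappa\eta/15$. Condition on the local models, the past, and the client $m$ drawn. Whatever the client does,
\[
\E e^{-\gamma Z}\le1+\gamma+2\gamma^2 .
\]
If it is honest and $x=(\mu_k+\xi_{m,k}-z_{k,p-1})/\sigma_c$, then
\[
\E e^{-\gamma Z}\le1-\gamma\big(\bar g(x)-c_1\eta\big)+2\gamma^2 .
\]
\end{lemma}
\begin{proof}
Consider the reports $U_0,\dots,U_J$ that the client would give if every coin said to continue. The coins are fresh, so this sequence is independent of $I$, and the actual reports are its first $I+1$ terms. Fix the sequence and write $\E_I$ for expectation over $I$. Since $\PP(I\ge\ell)=4^{-\ell}$, we have $\E_IZ=v_J$.

Let $u_\ell=y_\ell-y_{\ell-1}$. From $|u_\ell|\le2$ we get $\eta V_J\le6$, so $1-\kappa\eta V_\ell\in[0,1]$. It follows that
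\[
|v_\ell-v_{\ell-1}|\le|u_\ell|+\kappa\eta4^\ell u_\ell^2\le\tfrac43|u_\ell| .
\]
Hence $|Z|\le5/\eta$ and $|\gamma Z|\le1$. By Cauchy--Schwarz,
\[
\Big(\sum_{\ell=1}^I4^\ell|u_\ell|\Big)^2\le2^{I+1}\sum_{\ell=1}^I8^\ell u_\ell^2 .
\]
Moreover $\E_I[2^{I+1}\mathbb I\{I\ge\ell\}]\le4\cdot2^{-\ell}$. Therefore
\[
\E_IZ^2\le2+2\cdot\tfrac{16}9\cdot4V_J\le2+15V_J .
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\E_Ie^{-\gamma Z}\le1-\gamma(v_J-\kappa\eta V_J)+2\gamma^2 .
\]
For every sequence of reports, $|v_J|\le1-\kappa\eta V_J$, so $v_J-\kappa\eta V_J\ge-1$. This proves the first claim. The second follows from $v_J-\kappa\eta V_J\ge y_J-2\kappa\eta V_J$ and Lemma~\ref{lem:honest}(ii).
\end{proof}

\subsection{$(\beta,\delta)$-PAC Guarantee, Sample Complexity and Regret}

Define the good event
\[
\mathcal E=\big\{|z_{k,p}-\mu_k|\le\ws/2+E_p\ \text{for all }p\text{ and }k\in\mathcal A_p\big\}.
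\]
Let $p_k$ be the first phase with $4E_p\le d_k+\epsilon$. It exists because $4E_{\bar p}=2\epsilon$. We have $E_{p_k}\le d_k/2$, and so
\begin{equation}\label{eq:pk}
L_{p_k}=O(\mathcal L_k),\qquad\text{and}\quad E_{p_k}>d_k/6\ \text{ if }p_k>1 .
\end{equation}

\begin{lemma}[Termination]\label{lem:record}
On $\mathcal E$, Algorithm~\ref{alg} returns a $\beta$-optimal arm, and no arm $k$ is sampled after phase $p_k$.
\end{lemma}
\begin{proof}
Since $2E_{\bar p}=\epsilon$, no arm survives phase $\bar p$, so the algorithm stops. Let $H$ be the final record. On $\mathcal E$ we have $H\le\mu_{\hat k}+\ws/2$. An arm $k$ retired in phase $j$ satisfies
\begin{equation}\label{eq:retired}
\mu_k-\ws/2\le z_{k,j}+E_j\le H_j+\epsilon .
\end{equation}
Records never decrease, so $\mu_k\le\mu_{\hat k}+\ws+\epsilon=\mu_{\hat k}+\beta$. Every arm other than $\hat k$ is retired, so $\hat k$ is $\beta$-optimal.

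In every phase,
\begin{equation}\label{eq:rec}
H_p\ge\mu_{k^*}-\ws/2-2E_p .
\end{equation}
This follows from $\mathcal E$ if $k^*\in\mathcal A_p$, and from \eqref{eq:retired} and $\epsilon\le2E_p$ otherwise. If $\Delta_k>\beta$ and $k$ is active in phase $p=p_k$, then
\begin{align*}
z_{k,p}+E_p&\le\mu_k+\ws/2+2E_p\\
&\le H_p-d_k+4E_p\le H_p+\epsilon ,
\end{align*}
so $k$ is retired. If $d_k=\epsilon$, then $p_k=\bar p$ and there is nothing to prove.

It remains to treat $k^*$ when all other arms have $\Delta_k>\beta$. These arms are retired by phase $p=p_{k^*}$, and each has $2E_p<d_k$. By \eqref{eq:rec}, $H_p>\mu_k+\ws/2$, so none of them holds the record. Thus $\hat k=k^*$ and the algorithm stops.
\end{proof}

\begin{theorem}[Reaching the margin]\label{thm:trim}
Let $\beta>\ws$. Fed-Record-Trim has $\bar p\le2+\log_{3/2}s(\bar p)$. With probability at least $1-\delta$, it returns a $\beta$-optimal arm and, for all $k$,
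\[
N_k\le M+O\left(\frac{\sigma^2\mathcal L_k}{1-2\lambda}\left[\frac1{d_k^2}+\frac{\ws^2}{\epsilon^2d_k(d_k+\ws)}\right]\right).
\]
Its regret is at most $\sum_k(\Delta_k-\beta)_+N_k+CM\bar p$.
\end{theorem}
\begin{proof}
By \eqref{eq:schedule}, $x_{p+1}\ge\frac32x_p$. If $\bar p\ge2$, minimality gives $x_2>1$. The bound on $\bar p$ follows.

Generate the honest samples of all arms in advance. In phase $p$, honest reports have $\rho$-subgaussian errors with $\rho^2=\sigma_c^2+\sigma^2/s(p)$. The second term of $x_p$ gives
\[
b^2\rho^2\le\frac{\ws^2}4+\frac{E_p(E_p+3\ws)}9=\Big(\frac{\ws}2+\frac{E_p}3\Big)^2 .
\]
We have $h\ge(1-2\lambda)M$. Hence \eqref{eq:schedule} and \eqref{eq:M} give $6\sigma_c\sqrt{L_p/h}\le E_p/3$, and the first term of $x_p$ gives $6\sigma\sqrt{L_p/(hs(p))}\le E_p/3$. Therefore $\rho(b+6\sqrt{L_p/h})\le\ws/2+E_p$. Lemma~\ref{lem:trim} and \eqref{eq:schedule} now yield $\PP(\mathcal E)\ge1-\delta$.

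On $\mathcal E$, Lemma~\ref{lem:record} gives correctness and $N_k\le Ms(p_k)$. This equals $M$ if $p_k=1$, and is at most $M+Mx_{p_k}$ otherwise. By \eqref{eq:M} and \eqref{eq:b},
\[
Mb^2\le\frac{1+324(\ws/\epsilon)^2\log(8K/\delta)}{1-2\lambda}.
\]
Substituting this and \eqref{eq:pk} into $Mx_{p_k}$ finishes the proof.
\end{proof}

For comparison, we recall \cite[Theorem 1]{saday}. For a parameter $\alpha\in(2\lambda,1)$, let
\[
\Lambda_1=\frac{64\log2}{\lfloor1/\alpha\rfloor}\cdot\frac{3\alpha-4\lambda}{\alpha-2\lambda},\qquad\omega=\sigma_c\sqrt{\Lambda_1}.
\]
Fed-MoM-UCB requires $\beta>\omega$. It recruits $M_0$ clients, where $M_0\Lambda_1\ge256\log(K/\delta)/(1-2\lambda/\alpha)$. Its bound on $N_k$ is $M_0\big(l+\Lambda_1\sigma^2(\max\{\Delta_k,\beta\}-\omega)^{-2}\big)$, where $l\ge1$ is a phase length.

\begin{corollary}\label{cor:compare}
For every $\alpha$ we have $\omega\ge4.7\,\ws$, and $\omega/\ws\to\infty$ as $\lambda\to0$ or $\lambda\to1/2$. If $\beta>\omega$, then $M=O(M_0)$, and the bound on $N_k$ in Theorem~\ref{thm:trim} is $O(\mathcal L_k/\log(K/\delta))$ times that of Fed-MoM-UCB.
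\end{corollary}
\begin{proof}
We have
\[
\frac{\Lambda_1}{64\log2}\ge\frac{3\alpha-4\lambda}{1-2\lambda/\alpha}\ge\frac{2\lambda}{1-2\lambda}.
\]
With \eqref{eq:b}, this gives $\omega^2/\ws^2\ge32\log2>4.7^2$. With \eqref{eq:margin}, it gives both limits. If $\beta>\omega$, then $\epsilon\ge\frac34\omega\ge\ws$. The bracket in Theorem~\ref{thm:trim} is then at most $2/d_k^2$, and $d_k\ge\max\{\Delta_k,\beta\}-\omega$. The remaining claims follow from $\sigma_c^2/\epsilon^2\le2/\Lambda_1$ and $M_0\Lambda_1\ge256\log(K/\delta)/(1-2\lambda)$.
\end{proof}

Near the margin, Fed-Record-Trim asks each of about $\epsilon^{-2}$ clients for up to about $\epsilon^{-1}$ pulls. An audit asks for that many pulls only with probability of order $\epsilon$.

\begin{theorem}[Sample complexity with audits]\label{thm:audit}
Let $\beta>\ws$. With probability at least $1-\delta$, Fed-Record-Audit returns a $\beta$-optimal arm and, for all $k$,
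\[
N_k=O_\lambda\left(\Big(1+\frac{\sigma^2+\sigma_c^2}{d_k^2}\Big)\mathcal L_k\right).
\]
Its regret is at most $\sum_k\big((\Delta_k-\beta)_++C\big)N_k$.
\end{theorem}
\begin{proof}
Fix an arm $k$ and write $\varsigma=1-2\lambda$.

\emph{Coarse phases.} Chebyshev's inequality gives $\PP(|\xi_{m,k}|>\Gamma\sigma_c/2)\le\varsigma/8$. By Hoeffding's inequality and \eqref{eq:M2}, at most a fraction $\varsigma/4$ of $\mathcal H$ exceeds this threshold, except with probability $\delta/(8K)$. Condition on such local models. The sampling error of an honest report exceeds $E_p/2$ with probability at most $\varsigma/8$. So, given the past, each report misses $\mu_k$ by more than $E_p$ with probability at most $\lambda+3\varsigma/8=1/2-\varsigma/8$. By the Azuma--Hoeffding inequality, $|z_{k,p}-\mu_k|\le E_p$ except with probability $e^{-L_p}$.

\emph{Fine phases.} By Lemma~\ref{lem:honest}(i), Hoeffding's inequality, \eqref{eq:schedule} and \eqref{eq:M2}, the two inequalities
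\begin{equation}\label{eq:cohort}
\frac1n\sum_{m\in\mathcal H}\bar g\Big(b+\frac{E_p}{2\sigma_c}\pm\frac{\xi_{m,k}}{\sigma_c}\Big)\ge\theta+\frac{c_2E_p}{2\sigma_c}
\end{equation}
hold except with probability $2e^{-L_p}$. Condition on local models satisfying \eqref{eq:cohort} and on the past. Write $z=z_{k,p-1}$, and suppose inductively that $|z-\mu_k|\le\ws/2+3E_p/2$.

If $|z-\mu_k|\le\ws/2+E_p/2$, either move leaves an error of at most $\ws/2+E_p$. Otherwise, a move towards $\mu_k$ does. Since $Z$ is an odd function of $(X_\ell)_\ell$, it suffices to treat the case $\mu_k-z>\ws/2+E_p/2$.

In this case, monotonicity of $\bar g$, \eqref{eq:cohort} and \eqref{eq:eta} show that the average of $\bar g((\mu_k+\xi_{m,k}-z)/\sigma_c)$ over $\mathcal H$ is at least $\theta+(c_1+2)\eta$. We average Lemma~\ref{lem:audit} over the client drawn. Given all earlier audits,
\begin{align*}
\E e^{-\gamma Z}&\le1-\gamma\,\frac{n(\theta+2\eta)-f}{M}+2\gamma^2\\
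&\le1-\gamma\eta+2\gamma^2\le e^{-\gamma\eta/2}.
\end{align*}
Here we used $n\theta\ge f$, $n\ge M/2$ and $\gamma\le\eta/4$. By Markov's inequality, the sum of the outputs is nonpositive with probability at most $e^{-n_p\kappa\eta^2/30}\le e^{-L_p}$.

\emph{Cost.} An audit requests at most $(1+\sigma^2/\sigma_c^2)Y$ pulls, where $Y=\sum_{\ell\le I}r_\ell$. We have $Y\le2/\eta$ and $\E Y\le3$, and $Y$ depends only on the coins. By Hoeffding's inequality, the $n_p$ values of $Y$ sum to at most $4n_p$, except with probability $e^{-n_p\eta^2/2}\le e^{-L_p}$. Minimality of $J$ and $E_p<\Gamma\sigma_c$ give $1/\eta=O_\lambda(\sigma_c/E_p)$. A fine phase therefore requests
\begin{equation}\label{eq:cost}
O_\lambda\big((\sigma^2+\sigma_c^2)L_p/E_p^2\big)
\end{equation}
pulls of arm $k$. If $\bar p\ge2$, then $E_1<\frac32\Gamma\max\{\sigma,\sigma_c\}$, so coarse phases also obey \eqref{eq:cost}. In all cases, phase $1$ requests $O_\lambda(L_1)$ pulls.

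By \eqref{eq:schedule}, the failure probabilities sum to at most $(\pi^2/12+1/8)\delta<\delta$. Outside these failures $\mathcal E$ holds, and Lemma~\ref{lem:record} applies. If $p_k=1$, then $N_k=O_\lambda(\mathcal L_k)$. Otherwise, by \eqref{eq:schedule}, the sum of \eqref{eq:cost} over $p\le p_k$ has the order of its last term, and \eqref{eq:pk} gives the bound on $N_k$. The regret bound holds because each exchange requests at least one pull.
\end{proof}

\begin{remark}
Fed-MoM-UCB also keeps $k^*$ in its final set, which the PAC objective does not require. To have this property, one can instead discard $k$ only when $\max_jz_{j,p}-z_{k,p}>\ws+2E_p$. On $\mathcal E$, this keeps $k^*$ and removes every arm with $\Delta_k>2\ws+4E_p$. The resulting margin $2\ws$ is still below $\omega/2$.
\end{remark}

\subsection{Lower Bounds}

Let $\pi_\lambda=\frac12(1-\theta)^{2+1/\theta}$, which is at least $1/32$ for $\lambda\le1/3$. In the next theorem, the server may query its $M$ clients adaptively and see individual rewards.

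\begin{theorem}\label{thm:lower}
Let $\delta<\pi_\lambda/4$. Suppose that an algorithm is $(\beta,\delta)$-PAC for all instances and attacks. Then:
\begin{enumerate}
\item[(a)] $\beta>\ws$.
\item[(b)] $M\ge c_5\,\sigma_c^2\epsilon^{-2}\big(\pi_\lambda\log\frac1{2\delta}-\log2\big)$.
\item[(c)] For any $\Delta_2,\dots,\Delta_K>\beta$, there are an instance with these gaps and an attack such that, for every $k\ge2$,
\[
\PP\left(N_k>\frac{\sigma^2}{5d_k^2}\log\frac{\pi_\lambda}{4\delta}\right)\ge\frac{\pi_\lambda}4 .
\]
Consequently,
\[
\E R^\beta\ge\frac{\pi_\lambda\sigma^2}{20}\log\Big(\frac{\pi_\lambda}{4\delta}\Big)\sum_{k\ge2}\frac{\Delta_k-\beta}{d_k^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Fix $q\in(0,1)$ and $\nu\in\mathbb R^K$, and let $u=(1,-1,\dots,-1)$. A client of type $i\in\{-1,0,1\}$ has local means $\nu_k+iu_k\sigma_cA(q)$ and $\mathcal N(0,\sigma^2)$ sampling noise.

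In the world $(\nu,\pm)$, a uniformly random set of $f$ clients is Byzantine. Each honest client independently has type $\pm1$ with probability $q$, and type $0$ otherwise. The global means are $\nu_k\pm u_k\sigma_cw(q)$. The model noise is $\sigma_c$-subgaussian by the Kearns--Saul inequality.

Let $G\sim\mathrm{Bin}(n,q)$ count the honest clients of nonzero type, and let $F(q)=\PP(G\le f)$. If $G\le f$, then $G$ randomly chosen Byzantine clients imitate type $\mp1$. All other Byzantine clients imitate type $0$. Given $G$ with $G\le f$, the types form a uniformly random arrangement with $G$ entries of each sign. So, conditionally on $\{G\le f\}$, the interaction has the same law $\QQ_\nu$ in both worlds. Under $\QQ_\nu$, the error probability for either world is at most $\delta/F(q)$.

We claim that $F(\theta)\ge\pi_\lambda$. Let $n'=\lfloor f/\theta\rfloor\le n$. From $f>\lambda M-1$ we get $n\theta<f+1+\theta$, so $n-n'<2+1/\theta$. The law $\mathrm{Bin}(n',\theta)$ has a median at most $\lceil n'\theta\rceil\le f$ \cite{kaas}. Requiring the other $n-n'$ trials to fail proves the claim.

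(a) Take $\nu=(0,0,-2\beta,\dots,-2\beta)$. If $2\sigma_cw(q)>\beta$, the only $\beta$-optimal arm is arm $1$ in one world and arm $2$ in the other. Hence
\begin{equation}\label{eq:F}
2\sigma_cw(q)>\beta\quad\Longrightarrow\quad F(q)\le2\delta .
\end{equation}
If $\beta\le\ws$, this applies to all $q>\theta$. Letting $q\downarrow\theta$ gives $\pi_\lambda\le2\delta$, a contradiction.

(b) Let $\kl$ be the binary relative entropy, and recall that $\kl(x,y)\ge x\log(1/y)-\log2$. Choose $q$ with $w(q)-w(\theta)=\epsilon/\sigma_c$. Data processing and \eqref{eq:F} give
\[
n\,\kl(\theta,q)\ge\kl(F(\theta),F(q))\ge\pi_\lambda\log\tfrac1{2\delta}-\log2 .
\]
The ratio $\kl(\theta,q)/(w(q)-w(\theta))^2$ is continuous on $(\theta,1)$. It is bounded near $\theta$ because $w'(\theta)>0$, and near $1$ because $w(q)^2\sim2\log\frac1{1-q}$. Let $1/c_5$ be its supremum.

(c) We use a standard change of measure \cite{kaufmann}. Take $q=\theta$, $\nu_1=0$ and $\nu_j=-d_j$ for $j\ge2$. The world $(\nu,+)$ has the prescribed gaps, and only arm $1$ is $\beta$-optimal. Fix $k\ge2$ and obtain $\nu'$ by changing $\nu_k$ to $d_k$. In the world $(\nu',-)$, arm $1$ has gap $d_k+\ws>\beta$.

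Let $n_0=\frac{\sigma^2}{5d_k^2}\log\frac{\pi_\lambda}{4\delta}$ and $\mathcal B=\{\hat k=1,\ N_k\le n_0\}$, where $\hat k$ is the output. Then $\QQ_{\nu'}(\mathcal B)\le\delta/\pi_\lambda$. Stop the interaction just before the number of pulls of $k$ would exceed $n_0$. The types have the same law under $\QQ_\nu$ and $\QQ_{\nu'}$. Given the types, each pull of $k$ contributes relative entropy $2d_k^2/\sigma^2$, and other pulls contribute none. If $\QQ_\nu(\mathcal B)\ge1/2$, the chain rule and data processing would give
\[
\frac25\log\frac{\pi_\lambda}{4\delta}=\frac{2n_0d_k^2}{\sigma^2}\ge\frac12\log\frac{\pi_\lambda}{4\delta},
\]
which is false. Since $\QQ_\nu(\hat k=1)\ge3/4$, we get $\QQ_\nu(N_k>n_0)\ge1/4$. Multiplying by $F(\theta)\ge\pi_\lambda$ proves (c).
\end{proof}

Theorems~\ref{thm:trim} and~\ref{thm:lower}(a) show that $\ws$ is the exact margin. Now fix $\lambda$, and let $\delta\le1/K$ be sufficiently small. The cohort size \eqref{eq:M} matches part (b) up to a constant for all $\epsilon>0$, and so does \eqref{eq:M2} for $\epsilon\le\sigma_c$. If sampling noise dominates, in the sense that $\sigma_c,d_k=O(\sigma)$, then Theorem~\ref{thm:audit} matches part (c) arm by arm, up to a constant and the iterated logarithm in $\mathcal L_k$. The same holds for the part of the regret due to pulls.

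\section{Numerical Comparison}

Table~\ref{tab:num} evaluates \eqref{eq:margin} in the experimental settings of \cite{saday}, next to the smallest margins tabulated there. The entries are values of formulas, and we report no simulations.

\begin{table}[h]
\centering
\caption{Discernibility margins for $\sigma_c=0.02$}\label{tab:num}
\begin{tabular}{lcccc}
\toprule
$\lambda$ & 0.05 & 0.10 & 0.25 & 0.30\\
\midrule
$\omega$ in \cite{saday} & 0.143 & 0.184 & 0.298 & 0.326\\
$\ws$ & 0.0054 & 0.0103 & 0.0272 & 0.0344\\
Ratio & 27 & 18 & 11 & 9.5\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

We showed that a $\beta$-optimal arm can be identified at every confidence level exactly when $\beta>\ws$. For fixed $\lambda$, $K$, noise levels and small $\delta$, the worst-case numbers of clients and pulls both grow as $(\beta-\ws)^{-2}$.

Several questions remain. The audit uses many sequential exchanges, and we have not optimized its communication or its dependence on $\lambda$. A $\log K$ term and an iterated logarithm separate the upper and lower bounds. Finally, the lower bound uses model noise that is correlated across arms, as the model permits. If independence across arms is assumed, the proof of Theorem~\ref{thm:lower}(a) with $u=(1,0,\dots,0)$ places the margin in $[\ws/2,\ws]$. We do not determine its value in that case.

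\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:trim}}

By symmetry it suffices to bound the lower tail with failure probability $e^{-L}$. Normalize so that $\mu=0$ and $\rho=1$. Let $S$ index the $h$ smallest reports in $\mathcal H$. The $(f+i)$th smallest of all reports is at least the $i$th smallest in $\mathcal H$, so $hz\ge\sum_SU_m$. With $W_m=(c-b-U_m)_+$, this gives
\[
h(z+b)\ge hc-\sum_{m\in S}W_m .
\]
It is therefore enough to show that, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:goal}
\sum_{m\in S}W_m\le hc+6\sqrt{hL}.
\end{equation}
By \eqref{eq:tangent}, $W_m\le c(1-g(b+U_m))$. Lemma~\ref{lem:g} and $h=n-f\ge(1-\theta)n$ then give
\begin{equation}\label{eq:mean}
\sum_{m\in\mathcal H}\E W_m\le nc(1-\theta)\le hc .
\end{equation}

\emph{Case $\theta\le8/9$.} Let primes denote independent copies. Since $W_m$ is a $1$-Lipschitz function of $U_m$, Jensen's inequality and symmetry give
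\begin{align*}
\E e^{s(W_m-\E W_m)}&\le\E\cosh(s(W_m-W_m'))\\
&\le\E\cosh(s(U_m-U_m'))\le e^{s^2}.
\end{align*}
So $\sum_{\mathcal H}(W_m-\E W_m)\le2\sqrt{nL}$ except with probability $e^{-L}$. Now $n\le9h$ and \eqref{eq:mean} give \eqref{eq:goal}.

\emph{Case $\theta>8/9$.} Here $t<0$ and $r=(1-\theta)/\theta<1/8$. We have
\[
|t|c=1-\frac{|t|a}{e^{|t|a}-1}<1<2\theta\log\frac1r=|t|b,
\]
so $b>c$. Moreover,
\[
-\tfrac12(b-c)^2\le\tfrac12t^2+t(b-c)=\log r+|t|c\le\log(er).
\]
For $y\ge0$, the subgaussian tail bound therefore yields
\begin{equation}\label{eq:tail}
\PP(W_m>y)\le e^{-(b-c+y)^2/2}\le er\,e^{-y^2/2}.
\end{equation}
Note that $ern\le eh/\theta\le3.1h$.

Suppose that $L\ge h$. Integrating \eqref{eq:tail} gives $\E e^{W_m^2/4}\le1+er$. Hence $\sum_{\mathcal H}W_m^2\le4(ern+L)\le17L$ except with probability $e^{-L}$. Cauchy--Schwarz gives $\sum_SW_m\le\sqrt{17hL}$, which implies \eqref{eq:goal}.

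Suppose that $L<h$. For $0<s\le1$, \eqref{eq:tail} gives
\begin{align*}
\log\E e^{s(W_m-\E W_m)}&\le\E[e^{sW_m}-1-sW_m]\\
&\le ers^2\int_0^\infty(e^y-1)e^{-y^2/2}dy .
\end{align*}
The integral is at most $\sqrt{2\pi e}-\sqrt{\pi/2}<2.9$, so these terms sum to at most $9hs^2$ over $\mathcal H$. Chernoff's bound with $s=\frac13\sqrt{L/h}$ and \eqref{eq:mean} give \eqref{eq:goal}. \qed

\subsection*{Proof of Lemma~\ref{lem:honest}}

(i) The right side of Lemma~\ref{lem:g} has value $\theta$ and derivative $(1-\theta)/c>0$ at $y=0$. Since $\bar g\ge g$, the claim holds on an interval $[0,y_0]$ depending only on $\lambda$. Since $\bar g$ is nondecreasing, it extends to $[0,\Gamma]$ after reducing $c_2$.

(ii) Let $D=D(x)=\min\{1,|x|,(a-x)_+\}$, the truncated distance from $x$ to $\{0\}\cup[a,\infty)$. The continuous function $\psi-\bar g$ vanishes on this set. By strict concavity of $g$ it is positive elsewhere, and it equals $1$ for all sufficiently negative $x$. Near $0$, and just to the left of $a$, we have $\bar g=g$, and $\psi$ is the tangent of $g$ at that point. Since $g''<0$, compactness gives
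\begin{equation}\label{eq:slack}
\psi(x)\ge\bar g(x)+c_3D^2\qquad\text{for all }x .
\end{equation}
We claim that, for some $c_4$,
\begin{equation}\label{eq:two}
\begin{aligned}
|\E y_J-\psi(x)|&\le c_4(\eta+D\sqrt\eta),\\
\eta\,\E V_J&\le c_4(\eta+D^2).
\end{aligned}
\end{equation}
Let $\tau=\frac12\min\{1,c,a-c\}\le a/4$ and $\zeta=X_J-x$. Then $\E\zeta=0$ and $\E\zeta^2\le\eta$.

If $D>\tau$, then \eqref{eq:two} follows from $|\E y_J-\psi(x)|\le\sqrt\eta/c$ and $\eta V_J\le6$.

If $D\le\tau$, then $|x|\le\tau$ or $x\ge a-\tau$. In either case $\psi$ is affine and $\chi$ is constant on $(x-\tau,x+\tau)$, and $|\psi(x)-\chi(x)|\le D/c$. Thus
\[
|\psi(x+\zeta)-\psi(x)-\psi'(x)\zeta|\le\frac{2|\zeta|}{c}\mathbb I\{|\zeta|\ge\tau\}\le\frac{2\zeta^2}{c\tau}.
\]
Taking expectations gives the first line of \eqref{eq:two}. For the second, we have
\begin{align*}
\E(y_\ell-\chi(x))^2&\le8e^{-2^\ell\tau^2/2}\qquad(\ell<J),\\
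\E(y_J-\chi(x))^2&\le2(\eta+D^2)/c^2 .
\end{align*}
Since $V_J\le10\sum_{\ell=0}^J4^\ell(y_\ell-\chi(x))^2$, it follows that
\[
\eta\,\E V_J\le80\eta\sum_{\ell\ge0}4^\ell e^{-2^\ell\tau^2/2}+\frac{20(\eta+D^2)}{c^2}.
\]
The series converges, which proves \eqref{eq:two}.

Finally, set $\kappa=\min\{1/6,\,c_3/(4c_4)\}$. By \eqref{eq:slack} and \eqref{eq:two},
\begin{align*}
\E[y_J-2\kappa\eta V_J]-\bar g(x)&\ge\tfrac12c_3D^2-c_4D\sqrt\eta-2c_4\eta\\
&\ge-\Big(\frac{c_4^2}{2c_3}+2c_4\Big)\eta .
\end{align*}
This is (ii) with $c_1=c_4^2/(2c_3)+2c_4$. \qed

\end{document}
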